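\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{\textnormal{Feature selection via Adaptive Group Lasso needs
$\Delta^{-\Theta(H)}$ samples for networks with $H$ hidden units}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A consistent feature selection method is useful only if its guarantee takes effect at a
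realistic sample size. Dinh and Ho proved that the Adaptive Group Lasso is consistent for every
fixed irreducible tanh network with one hidden layer. We ask how much data it needs when each
significant feature has signal strength at least $\Delta$. We construct a fixed Gaussian design
on which, for every width $H\ge2$, it needs at least of order $\Delta^{-(H+1)}$ samples, even if
an oracle tunes both of its steps after seeing the data and the truth. Over the same class of
networks, this exponent is optimal up to a factor of two. In contrast, best subset selection
has exponent $2$ for every $H$. If the first regularizing constant is fixed in advance, no
sample size suffices, even for signals of constant strength. We also show that one redundant
hidden unit makes the version initialized by empirical risk minimization inconsistent.
\end{abstract}

\section{Introduction}

When a neural network is used to decide which inputs influence an outcome, the user needs to
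know how many observations make the answer reliable. One would hope for the familiar rule that
an effect of size $\Delta$ can be detected from about $\Delta^{-2}$ observations, with the size
of the network affecting only the constant.

A common way to select inputs is to put a Group Lasso penalty on the first layer
\citep{scardapane}. In linear regression, penalties of this kind select the right variables
only under an irrepresentable condition on the design \citep{zhaoyu,zou}. The adaptive Lasso
removes the condition by reweighting the penalty with an initial estimate \citep{zou}, and the
signal strength it requires still scales as $n^{-1/2}$ \citep{vdg}. \citet{dinhhoa} brought this
method to neural networks. They proved that the Adaptive Group Lasso, initialized by either the
empirical risk minimizer (ERM) or the Group Lasso, is consistent for irreducible tanh networks
with one hidden layer. \citet{dinhhob} extended the second version to analytic deep networks.
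Neither result needs an irrepresentable condition.

Both results fix the generating network and let $n$ grow. The finite-sample guarantees that we
know of require a well-conditioned network. \citet{fengsimon} and \citet{luohalabi} assume a
lower bound on the Hessian of the risk, and \citet{liwangding} consider independent Gaussian
inputs and ReLU units of comparable size. On the negative side, the adaptive Lasso is known to
behave non-uniformly when the coefficient of a variable approaches zero \citep{potscher}. These
works leave open what happens when every significant \emph{feature} is easy to detect but some
\emph{hidden units} are weak.

We show that weak units change the exponent of the sample complexity. For a network with $H$
hidden units, no tuning of the Adaptive Group Lasso handles all signals of strength
$\Delta\ll n^{-1/(H+1)}$ (Theorem~\ref{thm:main}), while a suitable tuning handles all signals
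of strength $\Delta\gg n^{-1/(2H+2)}$ in the same class (Theorem~\ref{thm:upper}). The loss is
due to the method, since best subset selection works whenever $\Delta\gg n^{-1/2}$
(Theorem~\ref{thm:subset}). With a first regularizing constant that depends only on $n$, as in
the two papers of Dinh and Ho, consistency is not uniform even for constant $\Delta$
(Theorem~\ref{thm:fixed}).

The mechanism is as follows. A unit with output weight $\eta$ experiences a penalty $\lambda$ as
if it were $\lambda/\eta^2$. If the irrepresentable condition fails, the unit responds by moving
input weight of this order to a non-significant feature. This hardly changes the fitted
function, but the adaptive step looks only at the input weights. We let the output weights decay
geometrically, so that for every intermediate $\lambda$ some unit moves enough weight to mislead
that step. For small $\lambda$, the sampling error of the weakest unit has the same effect, and
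for large $\lambda$ a significant feature is lost.

Several of our tools have precedents. Identifying tanh units by their complex poles goes back
at least to \citet{fefferman} and \citet{fukumizu}. Lemma~\ref{lem:norm} is an elementary relative
of the Tur\'an--Nazarov inequality \citep{nazarov}. Conditioning on a linear index is in the
spirit of \citet{liduan}, and exploiting the sign of the noise in the optimality conditions is
standard in converses for the Lasso \citep{zhaoyu,wainwright}. Rates that deteriorate with the
number of components also occur in mixture models \citep{heinrichkahn}, although there they are
unavoidable for every estimator.

\section{Mathematical framework}

\subsection{Generating model}

Let $\sigma=\tanh$. A network with $p$ inputs and $H$ hidden units is a function
\[
f_\alpha(x)=b_0+\sum_{h=1}^H w_h\,\sigma(\theta_h(x)),\qquad \theta_h(x)=a_h\cdot x+b_h .
\]
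We write $a_h[k]$ for the weight from feature $k$ to unit $h$, and $a[k]\in\R^H$ for the column
of all weights leaving feature $k$. The data are $n$ independent copies of $(X,Y)$, where
\[
Y=f^*(X)+\varepsilon,\qquad f^*=f_{\alpha^*},\qquad
X\sim\mc N(0,\Sigma),\qquad \varepsilon\sim\mc N(0,\sigma_e^2).
\]
Here $\Sigma$ is a nonsingular correlation matrix, $\sigma_e>0$, and $\varepsilon$ is
independent of $X$. For a constant $A\ge1$, the weight space is
\[
\mc W=\{\alpha:\ |w_h|\le A\ \text{ and }\ \Var(a_h\cdot X)\le A^2\ \text{ for all }h\}.
\]
Remark~\ref{rem:bounded} transfers the two main lower bounds to bounded inputs and a compact
weight space. We use $|\cdot|$ for Euclidean norms, identifying an affine function with its
coefficients, and we put $\|g\|^2=\E\, g(X)^2$.

A configuration $(\theta_1,\dots,\theta_J)$ is \emph{nondegenerate} if the $\theta_j$ are
non-constant and distinct up to sign. A network is \emph{irreducible} \citep{sussmann} if its
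configuration is nondegenerate and no $w_h$ vanishes.

\begin{Definition}
The signal strength of feature $k$ in $f$ is $\Delta_k(f)=\|f-\E[f(X)\mid X_{-k}]\|$, where
$X_{-k}$ collects the other features. Feature $k$ is significant if $\Delta_k(f^*)>0$, and $S^*$
denotes the set of significant features.

Let $K$ be a compact set of nondegenerate configurations of $H$ units with
$\Var(a_h\cdot X)<A^2$ for all $h$. The class $\mc F_K(\Delta)$ consists of the irreducible
$\alpha^*\in\mc W$ with configuration in $K$ and with $\Delta_k(f^*)\ge\Delta$ for all
$k\in S^*$.
\end{Definition}

The quantities $H,A,\Sigma,\sigma_e$ and $K$ are fixed. Positive constants $c,C$, and those
hidden in $O(\cdot)$ and $\lesssim$, may depend on them. Other objects may depend on $n$, and we
usually omit this index. To prove a bound for a deterministic sequence, it suffices to show that
every subsequence has a further subsequence on which the bound holds. We may therefore assume
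that each unit $(a_h,b_h)$ of a sequence of networks converges in $\R^p\times[-\infty,\infty]$.

\subsection{Stability of the feed-forward neural network model}

We need identifiability estimates that remain valid when output weights tend to zero. The next
two lemmas are proved in the Appendix.

\begin{Lemma}[Comparison of norms]\label{lem:norm}
Let $g$ be a network with at most $2H$ units, with $\Var(a_h\cdot X)\le A^2$ and with arbitrary
biases and output weights, or let $g$ be a directional derivative of $f_\alpha$ for some
$\alpha\in\mc W$. For every multi-index $\mathbf k$,
\[
|\partial^{\mathbf k}g(x)|\le C_{\mathbf k}\,e^{C_0|x|}\,\|g\|,\qquad x\in\R^p,
\]
where $C_0$ and $C_{\mathbf k}$ do not depend on $g$.
\end{Lemma}

\begin{Lemma}[Matching of units]\label{lem:match}
Let $f^\circ=b^\circ+\sum_{j\le J}\eta_j\sigma(\theta_j^\circ)$ be a sequence of networks with
$J\le H$ and $\eta_j\ne0$, whose units obey the variance bound and converge to a nondegenerate
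configuration $(\theta^1,\dots,\theta^J)$. Let $\alpha\in\mc W$ be a sequence with convergent
units, and put $d=\|f_\alpha-f^\circ\|$. Define cluster $j$ to be the set of units of $\alpha$
that converge to $\pm\theta^j$, and let $f^j_\alpha$ be the sum of their terms in $f_\alpha$.
\begin{itemize}
\item[(i)] We have $\|f_\alpha^j-\eta_j\sigma(\theta^\circ_j)\|=O(d)$. In particular, cluster $j$
is nonempty if $d=o(|\eta_j|)$.
\item[(ii)] Suppose that $d=o(|\eta_j|)$ and that cluster $j$ is a single unit. Label this unit
$j$ and choose its sign so that $\theta_j\to\theta^j$. Then $w_j/\eta_j\to1$ and
$|\theta_j-\theta_j^\circ|=O(d/|\eta_j|)$.
\item[(iii)] If $J=H$ and $d=o(\min_j|\eta_j|)$, then every cluster is a single unit, and in $L^2$
\[
f_\alpha-f^\circ=b_0-b^\circ+\sum_j\big[(w_j-\eta_j)\sigma(\theta^j)
+w_j\sigma'(\theta^j)(\theta_j-\theta_j^\circ)\big]+o(d).
\]
\end{itemize}
\end{Lemma}

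The following lemma produces competitors to a global minimizer without adding hidden units.
Write $r_\alpha=f_\alpha-f^*$ and $L(\alpha)=\sum_k|a[k]|$.

\begin{Lemma}[Conditioning]\label{lem:cond}
Let $V$ be a vector of linear forms in $X$ such that $f^*(X)$ is a function of $V$, and write
$\E[X\mid V]=\Pi X$. For every $\alpha\in\mc W$ there is $\alpha'\in\mc W$ with input weights
$a'_h=\Pi^\top a_h$ such that
\[
\|r_{\alpha'}\|\le\|r_\alpha\|\qquad\text{and}\qquad
L(\alpha')\le\sum_k\Big(\sum_i|\Pi_{ki}|\Big)|a[k]| .
\]
\end{Lemma}

\begin{proof}
The Gaussian vector $U=X-\Pi X$ is independent of $V$. Hence $\|r_\alpha\|^2$ is the average,
over the values $u$ of $U$, of $\E(f_\alpha(\Pi X+u)-f^*(X))^2$. Choose $u$ for which this
quantity is at most its average, and put $f_{\alpha'}(x)=f_\alpha(\Pi x+u)$. Conditioning does
not increase variance, so $\alpha'\in\mc W$. The bound on $L$ is the triangle inequality.
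\end{proof}

\section{Feature selection for neural networks}

\subsection{The two-step procedure}

Let $P_n$ denote the sample average and let $R_n(\alpha)=P_n[(Y-f_\alpha)^2]$. The procedure of
\citet{dinhhoa} has three tuning parameters, $\lambda\ge0$, $\zeta>0$ and $\gamma>0$.

\paragraph{Step 1:} Find a minimizer $\bar\alpha$ of $R_n+\lambda L$ over $\mc W$. This is the
ERM if $\lambda=0$ and the Group Lasso otherwise.

\paragraph{Step 2:} Put $\kappa_k=\zeta/|\bar a[k]|^\gamma\in(0,\infty]$, and find a minimizer
$\tilde\alpha$ over $\mc W$ of
\begin{equation}\label{eq:weighted}
R_n(\alpha)+\sum_k\kappa_k|a[k]| ,
\end{equation}
where $\infty\cdot0=0$. An infinite weight thus forces its column to vanish.

\medskip
Minimizers exist, because a unit whose bias diverges becomes a constant on the sample and can be
absorbed in $b_0$. The selection is \emph{correct} if $\{k:\tilde a[k]\ne0\}=S^*$. All results
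hold for every choice of global minimizers. Probabilities of events involving a choice of
minimizers or of tuning are outer probabilities when we bound them from above, and inner
probabilities when we bound them from below.

\subsection{Empirical risk and optimality conditions}

Put $\|g\|_*=\max_{|\mathbf k|\le p}\sup_x e^{-(2C_0+1)|x|}|\partial^{\mathbf k}g(x)|$. The next
lemma is proved in the Appendix.

\begin{Lemma}[Deviation bound]\label{lem:dev}
For every $M>0$ there is an event $\Omega_n$ of probability at least $1-C/M^2$ on which
\[
|P_ng-\E g|+|P_n[\varepsilon g]|\le M\|g\|_*/\sqrt n
\]
for all smooth $g$ with $\|g\|_*<\infty$.
\end{Lemma}

From now on we fix $M$, allow constants to depend on it, and consider an arbitrary
\emph{deterministic} sequence of samples in $\Omega_n$, of tuning parameters and of minimizers.
A conclusion that holds eventually along every such sequence holds, for large $n$, on all of
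$\Omega_n$ and for all tuning parameters simultaneously. At the end of each argument we let
$M\to\infty$.

Lemmas~\ref{lem:norm} and~\ref{lem:dev}, applied to $r_\alpha$ and $r_\alpha^2$, give
\begin{equation}\label{eq:risk}
R_n(\alpha)-R_n(\alpha^*)=\|r_\alpha\|^2+O\Big(\frac{\|r_\alpha\|+\|r_\alpha\|^2}{\sqrt n}\Big)
\ge\frac12\|r_\alpha\|^2-\frac Cn .
\end{equation}
Let $\alpha$ minimize \eqref{eq:weighted} for any nonnegative weights. Comparing it with the
zero network and with $\alpha^*$ shows that
\begin{equation}\label{eq:basic}
\|r_\alpha\|\lesssim1\qquad\text{and}\qquad
\frac12\|r_\alpha\|^2\le\frac Cn+\sum_k\kappa_k\big(|a^*[k]|-|a[k]|\big).
\end{equation}

For $u\in\R^H$ and a linear form $\ell(x)=\sum_k\ell_kx_k$, the \emph{move} $(u,\ell)$ adds
$\tau u_h\ell$ to $\theta_h$ for every $h$, where $\tau\ge0$. Equivalently, it adds
$\tau\ell_ku$ to column $k$. The derivative of $R_n$ at $\tau=0$ is
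\[
2P_n[(r_\alpha-\varepsilon)\,\ell\, g_u],\qquad\text{where}\quad
g_u=\sum_hu_hw_h\sigma'(\theta_h).
\]
Note that $g_{a[k]}=\partial_kf_\alpha$, and that each derivative of $g_u$ is uniformly
$O(|u|)$. If $\ell$ has bounded coefficients, we therefore have
\begin{equation}\label{eq:grad}
P_n[r_\alpha\ell g_u]=\E[r_\alpha\ell g_u]+O\Big(\frac{\|r_\alpha\|\,|u|}{\sqrt n}\Big),
\qquad P_n[\varepsilon\ell g_u]=O\Big(\frac{|u|}{\sqrt n}\Big).
\end{equation}

\section{Lower bounds for the Adaptive Group Lasso}

\subsection{The example}

Fix $m\ge1$. There are $p=2m+2$ features, named $s_1,s_2,t_1,\dots,t_m,z_1,\dots,z_m$. The
variables $s_i,t_l\sim\mc N(0,1)$ and $\xi_l\sim\mc N(0,0.27)$ are independent, and
\[
z_l=0.6\,s+0.1\,t_l+\xi_l,\qquad\text{where } s=s_1+s_2 .
\]
Every feature has variance one. The residual of $t_l$ given all the other features is
\[
e_l=t_l-\tfrac5{14}z_l+\tfrac3{14}s_1+\tfrac3{14}s_2,\qquad \Var(e_l)=\tfrac{27}{28}.
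\]
Thus $z_l$ is a cheap substitute for $s_1$ and $s_2$, because $0.6+0.6>1$. The feature $t_l$ is
not a cheap substitute for the others, because $\frac5{14}+\frac3{14}+\frac3{14}=\frac{11}{14}<1$.

The generating networks are
\begin{equation}\label{eq:truth}
f^*=\sum_{j=1}^H\eta_j\,\sigma(c_jy),\qquad y=s+\delta\sum_{l=1}^mt_l,\qquad
c_j=\tfrac12(10H)^{j-H}.
\end{equation}
Let $K_0$ be the set of configurations $(c_1y,\dots,c_Hy)$ with $0\le\delta\le m^{-1/2}$.

\begin{Assumption}\label{ass}
We have $H\ge2$ and $1=\eta_1\ge\dots\ge\eta_H>0$, each $\eta_j$ converges, and
\[
\eta_H/\eta_{H-1}\to0,\qquad \eta_H\sqrt n\to\infty,\qquad \delta\to0,\qquad
\delta\, n^{3/8}\to\infty .
\]
\end{Assumption}

This assumption is in force in the four lemmas of this section. The limiting configuration is
$(c_1s,\dots,c_Hs)$, and the significant features are the $s_i$ and the $t_l$. Gaussian
integration by parts gives $\E[f^*e_l]=\Var(e_l)\,\E[\partial_{t_l}f^*]\gtrsim\delta$. Since $e_l$
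is centered and independent of the other features, it follows that
$\Delta_{t_l}(f^*)\gtrsim\delta$. In the same way $\Delta_{s_i}(f^*)\gtrsim1$. Hence
$\alpha^*\in\mc F_{K_0}(c\delta)$ for large $n$.

The functions $\sigma'_j=\sigma'(c_js)$ are linearly independent by Lemma~\ref{lem:poles}. Write
the component of $\sigma'_H$ orthogonal to $\sigma'_1,\dots,\sigma'_{H-1}$ as
$\varsigma\varphi$, with $\varsigma>0$ and $\|\varphi\|=1$. Let $\psi$ be the function
$\sum_{j<H}(\lim\eta_j)c_j\sigma_j'$, normalized so that $\|\psi\|=1$. Then
$\psi\perp\varphi$, and $\partial_{s_1}f^*$ converges to a positive multiple of $\psi$. Define
\[
(Z_{l1},Z_{l2},Z_{l3})=\frac{\sqrt n}{\sigma_e}
\big(P_n[\varepsilon\varphi\xi_l],\ P_n[\varepsilon\varphi e_l],\ P_n[\varepsilon\psi\xi_l]\big).
\]
Given $\gamma_0>0$, put $\beta=44^{-1/\gamma_0}$ and
\[
\mc E_l=\{Z_{l1}\ge1,\ |Z_{l2}|\le\beta,\ Z_{l3}\ge1\}.
\]
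The pairs $(\xi_l,e_l)$ are independent of each other and of $s$. By the central limit theorem,
the $m$ triples converge to independent copies of a nondegenerate Gaussian vector, whose law
does not depend on $H$, $A$, $\sigma_e$ or $m$. So there is $p_0>0$, depending only on
$\gamma_0$, such that
\begin{equation}\label{eq:prob}
\Pp(\text{no }\mc E_l\text{ occurs})\to(1-p_0)^m .
\end{equation}

\subsection{The ERM and the Group Lasso rank the features incorrectly}

Our aim is the inequality
\begin{equation}\label{eq:rank}
|\bar a[t_l]|\le\beta\min\big\{|\bar a[s_1]|,\ |\bar a[s_2]|,\ |\bar a[z_l]|\big\},
\end{equation}
which places the significant feature $t_l$ below the non-significant feature $z_l$. In this
subsection $r=r_{\bar\alpha}$. By \eqref{eq:basic}, $\|r\|\lesssim\sqrt\lambda+n^{-1/2}$. Since
$\eta_1=1$, Lemma~\ref{lem:match}(i) shows that
\begin{equation}\label{eq:s}
|\bar a[s_i]|\gtrsim1\quad\text{for }i=1,2,\qquad\text{whenever }\lambda\to0 .
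\end{equation}

\begin{Lemma}[The weight of $t_l$]\label{lem:t}
If $n\lambda\to\infty$, then $|\bar a[t_l]|\lesssim\delta+(n\lambda)^{-1/2}$ for every $l$. If in
addition $\delta+(n\lambda)^{-1/2}=o(\lambda)$, then $\bar a[t_l]=0$ for large $n$.
\end{Lemma}

\begin{proof}
Write $t=t_l$ and $u=\bar a[t]$. Apply Lemma~\ref{lem:cond} with $V$ consisting of
$s_1+\delta t$ and all features other than $s_1$ and $t$. The matrix $\Pi$ depends smoothly on
$\delta$. At $\delta=0$ it replaces $t$ by $t-e_l$ and fixes the other features. Hence
$L(\alpha')\le L(\bar\alpha)-\frac3{14}|u|+C\delta$. By \eqref{eq:risk} and the optimality of
$\bar\alpha$,
\[
\lambda|u|\lesssim\lambda\delta+\|r\|/\sqrt n\lesssim\lambda\delta+\sqrt{\lambda/n},
\]
which is the first claim.

For the second claim, use the move $(u,-e_l)$. For $\tau\le1$ it does not increase the variance
of any unit, and it lowers $L$ by at least $\frac3{14}\tau|u|$. Integration by parts gives
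\[
\big|\E[r\,e_l\,\partial_tf_{\bar\alpha}]\big|
=\Var(e_l)\,\big|\E[\partial_tr\,\partial_tf_{\bar\alpha}+r\,\partial_t^2f_{\bar\alpha}]\big|
\lesssim(|u|+\delta)|u| .
\]
If $u\ne0$, optimality and \eqref{eq:grad} yield $\lambda\lesssim|u|+\delta+n^{-1/2}$. The
hypothesis implies $\lambda n^{1/3}\to\infty$, so the right side is $o(\lambda)$, a
contradiction.
\end{proof}

The next lemma is the central step. The units beyond the $j$th may be too weak to be identified,
and the Group Lasso may use the corresponding units of $\bar\alpha$ in any way it likes. We
avoid describing them by perturbing all of them together with cluster $j$.

\begin{Lemma}[The weight of $z_l$]\label{lem:z}
Let $\lambda>0$. Suppose that, for some $j$, we have $\lambda/\eta_j^2\to0$ and
$\delta+(n\lambda)^{-1/2}=o(\lambda/\eta_j^2)$. Then $|\bar a[z_l]|\gtrsim\lambda/\eta_j^2$ for
every $l$.
\end{Lemma}

\begin{proof}
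We first remove $z_l$ from $\bar\alpha$. Apply Lemma~\ref{lem:cond} with
$V=(y,(z_k)_{k\ne l})$. At $\delta=0$, the matrix $\Pi$ fixes $z_k$ for $k\ne l$ and makes the
substitutions
\[
s_i\mapsto s/2,\qquad t_k\mapsto t_k-e_k\ \ (k\ne l),\qquad t_l\mapsto0,\qquad
z_l\mapsto0.6\,s .
\]
We obtain a network $\alpha'$, whose units are functions of $V$, such that
\begin{equation}\label{eq:remove}
\|r_{\alpha'}\|\le\|r\|\lesssim\sqrt\lambda=o(\eta_j),\qquad
L(\alpha')\le L(\bar\alpha)+0.2\,|\bar a[z_l]|+C\delta .
\end{equation}
In particular $a'[z_l]=0$, and the columns $a'[s_1]$ and $a'[s_2]$ equal a common vector $u$.

Match $\alpha'$ with $f^*$ by Lemma~\ref{lem:match}. Let $T$ be the set of units of $\alpha'$
outside the clusters $1,\dots,j-1$, and let $g=b_0'+\sum_{h\in T}w_h'\sigma(\theta_h')$. Part (i)
of that lemma gives
\[
\|g\|\le\sum_{i\ge j}\eta_i+O(\|r_{\alpha'}\|)\lesssim\eta_j ,
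\]
and shows that cluster $j$ is nonempty. Let $u_T$ agree with $u$ on $T$ and vanish elsewhere.
Then $|u_T|\ge c_j-o(1)$, while $|u-u_T|\le c_j/10+o(1)$ by the choice of the $c_i$. Hence
$|u_T|\ge0.99\,|u|$ for large $n$.

We now put $z_l$ back. The linear form $\hat z=z_l-\E[z_l\mid V]$ is centered and independent of
$V$, and its coefficients are within $O(\delta)$ of those of $z_l-0.6s$. For a sequence
$\tau\to0$, define $\alpha''$ by replacing $a'_h\cdot x$ with
\[
(1-C_1\tau^2)\,a_h'\cdot x+\tau u_h\hat z\qquad\text{for all }h\in T.
\]
The two summands are uncorrelated, so $\alpha''\in\mc W$ if the constant $C_1$ is large. Up to
errors $O(\tau\delta+\tau^2)$ in each column, the columns of $s_1$ and $s_2$ become
$u-0.6\tau u_T$, the column of $z_l$ becomes $\tau u_T$, and the others are unchanged. Thus
\[
L(\alpha'')-L(\alpha')\le\tau|u_T|\Big(1-1.2\,\frac{|u_T|}{|u|}\Big)+O(\tau\delta+\tau^2)
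\le-c\tau .
\]
The new function is obtained by evaluating $g$ at $(1-C_1\tau^2)x$, with $\tau\hat z$ added to
the coordinate $s_1$. By Taylor's formula and Lemma~\ref{lem:norm},
\[
f_{\alpha''}-f_{\alpha'}=\tau\hat z\,\partial_{s_1}g+O(\tau^2\eta_j)\quad\text{in }L^2,
\qquad \|\hat z\,\partial_{s_1}g\|\lesssim\eta_j .
\]
Both $r_{\alpha'}$ and $\partial_{s_1}g$ are functions of $V$, so
$\E[r_{\alpha'}\hat z\,\partial_{s_1}g]=0$. Therefore
$\|r_{\alpha''}\|^2\le\|r_{\alpha'}\|^2+C\tau^2\eta_j^2$.

Take $\tau=c'\lambda/\eta_j^2$ with $0<c'\le1$. Then $\|r_{\alpha''}\|\lesssim\sqrt\lambda$.
Comparing $\bar\alpha$ with $\alpha''$, and using \eqref{eq:risk} and \eqref{eq:remove}, we get
\[
0\le C\tau^2\eta_j^2+\lambda\big(0.2\,|\bar a[z_l]|+C\delta-c\tau\big)+C\sqrt{\lambda/n}.
\]
Divide by $\lambda$ and choose $c'$ small to conclude.
\end{proof}

It remains to treat the smallest penalties, including $\lambda=0$.

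\begin{Lemma}[Small penalties]\label{lem:small}
Suppose that $\lambda/\eta_H^2\to0$ and
$\delta=o\big(\lambda/\eta_H^2+1/(\eta_H\sqrt n)\big)$. Suppose also that the samples lie in
$\mc E_l$, or that $\lambda\ge n^{-1/2}$. Then $|\bar a[t_l]|\to0$, and \eqref{eq:rank} holds for
large $n$.
\end{Lemma}

\begin{proof}
Put $\mu=\lambda/(2\varsigma^2\eta_H^2)$ and $\nu=\sigma_e/(\varsigma\eta_H\sqrt n)$. Both tend
to zero, and $\delta=o(\mu+\nu)$. Since $\|r\|=o(\eta_H)$, parts (ii) and (iii) of
Lemma~\ref{lem:match} apply, and we label the units of $\bar\alpha$ accordingly. They give
$L(\alpha^*)-L(\bar\alpha)\lesssim\|r\|/\eta_H$, so \eqref{eq:basic} improves to
$\|r\|\lesssim\eta_H(\mu+\nu)$. Consequently
\begin{equation}\label{eq:errors}
|\bar\theta_H-\theta_H^*|=O(\mu+\nu),\qquad
|\bar\theta_j-\theta_j^*|=o(\mu+\nu)\quad(j<H).
\end{equation}

The variance constraints are inactive for large $n$. Hence there are subgradients
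$\pi[k]\in\R^H$ of the Euclidean norm at $\bar a[k]$ such that, for every linear form $\ell$,
\[
2\bar w_jP_n[(r-\varepsilon)\,\ell\,\sigma'(\bar\theta_j)]=-\lambda\pi_j(\ell),
\qquad \pi_j(\ell)=\sum_k\ell_k\pi_j[k].
\]
Fix $\ell$. Using Lemma~\ref{lem:dev}, $\bar w_j/\eta_j\to1$ and $\eta_H/\eta_{H-1}\to0$, we
rewrite this as
\[
\E[r\ell\sigma_j']-P_n[\varepsilon\ell\sigma'_j]
=-\mathbf 1_{\{j=H\}}\frac{\lambda\pi_H(\ell)}{2\eta_H}+o\big(\eta_H(\mu+\nu)\big).
\]
Take the linear combination of these equations that produces $\varphi$. The coefficient of the
last equation is $1/\varsigma$. If $\ell(X)$ is independent of $s$, then
$\E[F(s)\,\theta\,\ell]=\E[F(s)]\Cov(\theta,\ell)$ for every bounded $F$ and affine $\theta$. So
Lemma~\ref{lem:match}(iii) gives
$\E[r\ell\varphi]=\bar w_H\varsigma\Cov(\bar\theta_H-\theta^*_H,\ell)+o(\|r\|)$. The choices
$\ell=\xi_l$ and $\ell=e_l$ now yield
\begin{align}
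0.27\,\bar a_H[z_l]&=\nu Z_{l1}-\mu\,\pi_H(\xi_l)+o(\mu+\nu),\label{eq:kz}\\
\tfrac{27}{28}\,\bar a_H[t_l]&=\nu Z_{l2}-\mu\,\pi_H(e_l)+o(\mu+\nu).\label{eq:kt}
\end{align}

We have $\pi_H[s_i]\to c_H/(\sum_jc_j^2)^{1/2}>0.99$. For large $n$ it follows that
$\pi_H(\xi_l)\le1+0.1-1.2\cdot0.99<-0.08$, and \eqref{eq:kz} gives
\begin{equation}\label{eq:zlow}
0.27\,|\bar a[z_l]|\ge\nu Z_{l1}+0.08\,\mu-o(\mu+\nu).
\end{equation}
Next we claim that
\begin{equation}\label{eq:tup}
|\bar a[t_l]|\le2\nu|Z_{l2}|+o(\mu+\nu).
\end{equation}
If $|\bar a_H[t_l]|>0.9\,|\bar a[t_l]|$, then $\pi_H(e_l)$ has the sign of $\bar a_H[t_l]$,
because $0.9>\frac{11}{14}$. The claim then follows from \eqref{eq:kt}. Otherwise
$|\bar a[t_l]|\lesssim\sum_{j<H}|\bar a_j[t_l]|$, which is $o(\mu+\nu)$ by \eqref{eq:errors}.

On $\mc E_l$, these two bounds give $|\bar a[z_l]|\ge3\nu+\mu/4$ and
$|\bar a[t_l]|\le\beta(3\nu+\mu/4)$ for large $n$. If instead $\lambda\ge n^{-1/2}$, then
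$\nu=o(\mu)$. Since the $Z_{li}$ are bounded on $\Omega_n$, we get $|\bar a[z_l]|\gtrsim\mu$ and
$|\bar a[t_l]|=o(\mu)$. In both cases \eqref{eq:s} completes the proof.
\end{proof}

\subsection{Failure of the Adaptive Group Lasso}

We now show that Step 2 cannot undo the ranking \eqref{eq:rank}, whatever the value of $\zeta$.

\begin{Lemma}\label{lem:second}
Let $\tilde\alpha$ minimize \eqref{eq:weighted} with weights in $(0,\infty]$ that satisfy
\[
\kappa:=\kappa_{t_l}\ge44\max\{\kappa_{s_1},\kappa_{s_2},\kappa_{z_l}\}.
\]
If the selection is correct, then $\kappa=O(n^{-1/2})$, and $Z_{l3}<1$ for large $n$.
\end{Lemma}

\begin{proof}
Write $t=t_l$, $\xi=\xi_l$, $a=\tilde a$, $f=f_{\tilde\alpha}$ and $r=f-f^*$. Since the selection
is correct, $a[t]\ne0$ and $\kappa<\infty$. Moreover, the units depend only on the $s_i$ and the
$t_k$, which are independent of $\xi$.

A move $(u,\xi)$ therefore changes the variances of the units by $O(\tau^2)$. Multiplying the
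input weights by $1-O(\tau^2)$ keeps the network in $\mc W$ and does not affect derivatives at
$\tau=0$. By independence, $\E[r\xi g_u]=0$. For $u=a[t]$, the right derivative of the penalty is
at most $(-0.1+2.2/44)\kappa|u|=-0.05\,\kappa|u|$. For $u=a[s_1]$ it is $O(\kappa)$. Optimality
and \eqref{eq:grad} give
\begin{align}
0.05\,\kappa\,|a[t]|+2P_n[\varepsilon\xi\,\partial_tf]&\le C\|r\|\,|a[t]|/\sqrt n,\label{eq:A}\\
2P_n[\varepsilon\xi\,\partial_{s_1}f]&\le C\kappa+C\|r\|/\sqrt n.\label{eq:B}
\end{align}
By \eqref{eq:A} and \eqref{eq:grad}, $\kappa=O(n^{-1/2})$.

For each $k$, the move $(a[t_k],-t_k)$ stays in $\mc W$ and shrinks the nonzero column
$a[t_k]$. It shows that $\kappa_{t_k}\lesssim\|r\|+n^{-1/2}$. Inserting these bounds in
\eqref{eq:basic} gives $\|r\|^2\lesssim n^{-1/2}+\delta\|r\|$, so that
\[
\|r\|\lesssim\delta':=\delta+n^{-1/4}\to0 .
\]

Suppose that $Z_{l3}\ge1$ along a subsequence. By Lemma~\ref{lem:norm}, $\xi\,\partial_{s_1}f$
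converges in $\|\cdot\|_*$ to a positive multiple of $\xi\psi$. Hence
\begin{equation}\label{eq:C}
P_n[\varepsilon\xi\,\partial_{s_1}f]\ge c/\sqrt n ,
\end{equation}
and \eqref{eq:B} gives $\kappa\gtrsim n^{-1/2}$. Apply Lemma~\ref{lem:cond} with
$V=(s_1+\delta t,s_2,(t_k)_{k\ne l})$. This changes the column of $s_1$ by $O(\delta)$, replaces
the column of $t$ by a vector of norm $O(\delta)$, and leaves the others unchanged. Optimality
and \eqref{eq:risk} give $\kappa|a[t]|\lesssim\kappa\delta+\|r\|/\sqrt n$. Therefore
$|a[t]|\lesssim\delta'$.

Let $D=\partial_t-\delta\partial_{s_1}$ and $u=a[t]-\delta a[s_1]$. Then $Df^*=0$, $Df=g_u$ and
$|u|\lesssim\delta'$. For small $\tau$, the move $(u,-(t-\delta s_1))$ does not increase the
variance of any unit. It changes the penalty at rate $O(\kappa|u|)$. Integration by parts,
optimality and \eqref{eq:grad} give
\[
\|Df\|^2+\E[r\,D^2f]=\E[r\,(t-\delta s_1)\,Df]\le C|u|/\sqrt n .
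\]
As $|D^2f|\lesssim|u|^2$ and $\delta n^{3/8}\to\infty$, we obtain
\[
\|Df\|^2\lesssim(\delta')^3+\delta'/\sqrt n=o(\delta^2).
\]
By Lemmas~\ref{lem:norm} and~\ref{lem:dev}, $P_n[\varepsilon\xi\,Df]=o(\delta/\sqrt n)$. Since
$\partial_tf=\delta\,\partial_{s_1}f+Df$, it follows from \eqref{eq:C} that the left side of
\eqref{eq:A} is at least $c\delta/\sqrt n$. Its right side is
$O((\delta')^2/\sqrt n)=o(\delta/\sqrt n)$, a contradiction.
\end{proof}

The main theorem follows by choosing the output weights so that the ranges of $\lambda$ in
Lemmas~\ref{lem:t}--\ref{lem:small} cover $[0,\infty)$. Fix $q\in(0,1)$ and $\gamma_0>0$, and
choose $m$ with $(1-p_0)^m\le q/2$. This determines the design used in the next three results.
It does not depend on $H$, $A$, $\sigma_e$ or $n$.

\begin{Theorem}[Lower bound for all tunings]\label{thm:main}
Let $H\ge2$ and $\Delta_n=o(n^{-1/(H+1)})$. There are networks
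$\alpha_n^*\in\mc F_{K_0}(\Delta_n)$, defined for large $n$, such that
\[
\limsup_{n\to\infty}\ \Pp\big(\text{the selection is correct for some }
\lambda\ge0,\ \zeta>0,\ \gamma\ge\gamma_0\big)\le q .
\]
If $\lambda$ and $\zeta$ are restricted to $[n^{-1/2},\infty)$, the probability tends to zero,
and this holds already for $m=1$.
\end{Theorem}

\begin{proof}
Choose $\omega\to\infty$ with $\omega\le\log n$ and $\Delta_n\le n^{-1/(H+1)}\omega^{-4}$. In
\eqref{eq:truth}, take
\[
\rho=(\omega^4/n)^{1/(H+1)},\qquad \eta_j^2=\rho^{\,j-1},\qquad \delta=\rho/\omega^3 .
\]
Then $1/(\eta_H\sqrt n)=\rho/\omega^2$ and $\delta\ge n^{-1/3}(\log n)^{-3}$, so
Assumption~\ref{ass} holds. Also $\Delta_n=o(\delta)$, so
$\alpha_n^*\in\mc F_{K_0}(\Delta_n)$ for large $n$.

Fix $l$. Suppose that, for infinitely many $n$, some sample in $\Omega_n\cap\mc E_l$ and some
tuning give a correct selection. Then $\bar a[t_l]\ne0$. After passing to a subsequence, one of
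three cases holds throughout.
\begin{itemize}
\item $\lambda>1/\omega$. Lemma~\ref{lem:t} gives $\bar a[t_l]=0$, which is impossible.
\item $\eta_{j+1}^2/\omega<\lambda\le\eta_j^2/\omega$ for a fixed $j<H$. Then
\[
\rho/\omega\le\lambda/\eta_j^2\le1/\omega,\qquad
\delta+(n\lambda)^{-1/2}\le2\rho/\omega^{3/2}.
\]
Lemmas~\ref{lem:t} and~\ref{lem:z}, together with \eqref{eq:s}, give $|\bar a[t_l]|\to0$ and
\eqref{eq:rank}.
\item $0\le\lambda\le\eta_H^2/\omega$. Lemma~\ref{lem:small} gives the same conclusions.
\end{itemize}
Since $\beta^{-\gamma}\ge44$, inequality \eqref{eq:rank} allows us to apply
Lemma~\ref{lem:second}. It gives $Z_{l3}<1$, contradicting the definition of $\mc E_l$. By
\eqref{eq:prob}, the upper limit in the theorem is at most $q/2+C/M^2$, and $M$ is arbitrary.

If $\lambda,\zeta\ge n^{-1/2}$, none of the three cases needs the event $\mc E_l$. In the last
two, $\sqrt n\,\kappa_{t_l}\ge|\bar a[t_l]|^{-\gamma_0}\to\infty$, which again contradicts
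Lemma~\ref{lem:second}. So for large $n$ the selection is incorrect on all of $\Omega_n$.
\end{proof}

The three cases show that, on $\Omega_n\cap\mc E_l$, inequality \eqref{eq:rank} holds along the
whole path $\lambda\in[0,\infty)$. The lower bound therefore also applies to the plain Group
Lasso, and to any rule that thresholds its column norms.

\begin{Theorem}[Lower bound for a prescribed first step]\label{thm:fixed}
Let $H\ge2$. There is a constant $\Delta_0>0$ such that, for every deterministic sequence
$\lambda_n\ge0$,
\[
\limsup_{n\to\infty}\ \inf_{\alpha^*\in\mc F_{K_0}(\Delta_0)}
\Pp\big(\text{the selection with }\lambda_n\text{ is correct for some }
\zeta>0,\ \gamma\ge\gamma_0\big)\le q .
\]
\end{Theorem}

\begin{proof}
Let $\omega\to\infty$ with $\omega\le\log n$, and take
\[
\delta=\omega^{-2},\qquad \eta_1=\dots=\eta_{H-1}=1,\qquad
\eta_H=\max\Big\{\frac{\omega}{\sqrt n},\ \min\big(\sqrt{\omega\lambda_n},\ \omega^{-1/4}\big)\Big\}.
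\]
Assumption~\ref{ass} holds. If $\lambda_n>\omega^{-3/2}$, Lemma~\ref{lem:t} gives
$\bar a[t_l]=0$. Otherwise
$\max\{\lambda_n/\eta_H^2,\ 1/(\eta_H\sqrt n)\}=1/\omega$, and Lemma~\ref{lem:small} applies. As
in the previous proof, the probability of a correct selection has upper limit at most $q/2$.

Let $Q(n,\Delta)$ be the infimum in the statement, taken over $\mc F_{K_0}(\Delta)$, after which
we take the supremum over $\lambda_n\ge0$. Given any $\Delta_n\to0$, we can choose $\omega$ with
$\Delta_n\le\omega^{-3}$, and so $\limsup_nQ(n,\Delta_n)\le q/2$. If the theorem were false,
there would be $n_1<n_2<\cdots$ with $Q(n_k,1/k)>q$ for all large $k$. Taking $\Delta_n=1/k$ for
$n_k\le n<n_{k+1}$ would give a contradiction.
\end{proof}

\citet{dinhhob} removed the irreducibility assumption for the Group Lasso initialization. In our
model, it cannot be removed for the ERM initialization.

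\begin{Corollary}[One redundant unit]
Let $H\ge2$. There are a fixed irreducible network with $H-1$ units and a constant $c>0$ with
the following property. For all large $n$, with probability at least $c$, the ERM + Adaptive
Group Lasso with $H$ units is incorrect for every $\zeta>0$ and $\gamma\ge\gamma_0$.
\end{Corollary}

\begin{proof}
Take $\lambda_n=0$ in the previous proof, so that $\eta_H=\omega/\sqrt n$ and
$\delta=\omega^{-2}$. The bound $q/2$ holds for every $\omega\to\infty$ with $\omega\le\log n$.
The same diagonal argument, with $n_k\ge e^k$, therefore gives a large \emph{constant} $\omega$
for which the failure probability has lower limit at least $1-q$.

Let $\Pp_1$ be the law of the sample for this choice, and let $\Pp_0$ be its law when $\eta_H=0$.
The significant features are the same under both laws. The likelihood ratio $d\Pp_1/d\Pp_0$ has
second moment at most $\exp(\omega^2/\sigma_e^2)$ under $\Pp_0$. By the Cauchy--Schwarz
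inequality, $\Pp_0(B)\ge\Pp_1(B)^2\exp(-\omega^2/\sigma_e^2)$ for every event $B$.
\end{proof}

\begin{Remark}\label{rem:bounded}
Theorems~\ref{thm:main} and~\ref{thm:fixed} remain true, for the same generating networks, if
$X$ is conditioned on $|X|\le\log n$ and all biases are restricted to $[-\log n,\log n]$. For
each $n$, the example then has a compact weight space and a positive continuous density on a
bounded domain, as \citet{dinhhoa} assume. Indeed, truncation changes the law of the sample by
$o(1)$ in total variation. The only competitors whose biases can leave the interval come from
Lemma~\ref{lem:cond}. Clipping these biases leaves the penalty unchanged and changes the function
by $O(n^{-2})$ in $L^2$, because $1-\sigma(v+\log n)\le2n^{-2}e^{2|v|}$. The existing error terms
absorb this change.
\end{Remark}

\section{Upper bounds}

In this section $\Sigma$ and $K$ are arbitrary. We first show that the exponent $H+1$ in
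Theorem~\ref{thm:main} cannot be replaced by any number larger than $2H+2$.

\begin{Theorem}[Oracle tuning]\label{thm:upper}
Fix $\gamma\ge1$ and suppose that $\Delta_nn^{1/(2H+2)}\to\infty$. There are deterministic
choices $\lambda=\lambda(n,\alpha^*)$ and $\zeta=\zeta(n)$ for which the probability of a correct
selection tends to one, uniformly over $\alpha^*\in\mc F_K(\Delta_n)$.
\end{Theorem}

\begin{proof}
Write $\Delta=\Delta_n$ and $\rho=(\Delta\sqrt n)^{-1/H}$, so that $\rho=o(\Delta)$. Order the
units so that $|w_1^*|\ge\dots\ge|w_H^*|$. Put $\eta_j=\max\{|w_j^*|,n^{-1/2}\}$ and
$\eta_{H+1}=n^{-1/2}$. Since $\Delta\le H|w_1^*|\le HA$, the product of the $H$ ratios
$\eta_{j+1}/\eta_j$ is $O(\rho^H)$, and $\rho\to0$. Choose $j$ with the smallest ratio. Then
$\eta_{j+1}/\eta_j\lesssim\rho$, and $\eta_j=|w_j^*|$ for large $n$. Take
\[
\lambda=\eta_j\eta_{j+1},\qquad \zeta=\Delta^{1+\gamma/2}\rho^{\gamma/2}.
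\]
Consider any sequence of networks in the class and of samples in $\Omega_n$. We may assume that
$j$ and $S^*$ are fixed and that the configurations converge in $K$.

Let $\alpha^\circ$ be obtained from $\alpha^*$ by setting all weights of the units beyond the
$j$th to zero, and let $d=\|f_{\bar\alpha}-f_{\alpha^\circ}\|$. As
$\|r_{\alpha^\circ}\|\lesssim\eta_{j+1}$, optimality and \eqref{eq:risk} give
\begin{equation}\label{eq:up}
d^2/4+\lambda L(\bar\alpha)\le\lambda L(\alpha^\circ)+C\eta_{j+1}^2 .
\end{equation}
Thus $d=o(\eta_j)$ and $L(\bar\alpha)\le L(\alpha^\circ)+o(1)$. By Lemma~\ref{lem:match}(i), the
$j$ clusters are nonempty. Adding a unit with nonzero input weights strictly increases $L$.
Hence each cluster is a single unit, and the input weights of all other units tend to zero.

Lemma~\ref{lem:match}(ii) now gives $|\bar a[k]|\ge|a^\circ[k]|-Cd/\eta_j$ for $k\in S^*$.
Substituting in \eqref{eq:up},
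\[
d^2/4+\lambda\sum_{k\notin S^*}|\bar a[k]|\lesssim\eta_{j+1}d+\eta_{j+1}^2 .
\]
It follows that $\|r_{\bar\alpha}\|\lesssim\eta_{j+1}\lesssim\rho$, and that
$|\bar a[k]|\lesssim\rho$ for $k\notin S^*$. For $k\in S^*$ we have
$\Delta\le\Delta_k(f_{\bar\alpha})+\|r_{\bar\alpha}\|\lesssim|\bar a[k]|+\rho$, so
$|\bar a[k]|\gtrsim\Delta$. Consequently
\begin{equation}\label{eq:kappa}
\kappa_k/\Delta\to0\quad(k\in S^*),\qquad \kappa_k/\Delta\to\infty\quad(k\notin S^*).
\end{equation}

For Step 2, set the non-significant columns of $\bar\alpha$ to zero. The resulting network is in
$\mc W$ for large $n$, because the variance constraints are strict in the limit. It is within
$O(\rho)$ of $f^*$, and its adaptive penalty is
$\zeta\sum_{k\in S^*}|\bar a[k]|^{1-\gamma}\lesssim\zeta\Delta^{1-\gamma}=o(\Delta^2)$. Comparison
with this network gives $\|r_{\tilde\alpha}\|=o(\Delta)$, so every significant feature is
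selected.

Finally, let $v=\sum_{k\notin S^*}|\tilde a[k]|$, and perform the moves
$(\tilde a[k],\,\E[X_k\mid X_{S^*}]-X_k)$ simultaneously for all $k\notin S^*$. They move each
$\theta_h$ toward its conditional expectation, so they stay in $\mc W$. They multiply the
non-significant columns by $1-\tau$ and change the others by $O(\tau v)$. By \eqref{eq:grad}, the
derivative of $R_n$ is $o(\Delta v)$. By \eqref{eq:kappa}, the objective decreases unless $v=0$.
\end{proof}

The selection problem itself can be solved at the parametric rate for every width.

\begin{Theorem}[Best subset selection]\label{thm:subset}
Suppose that $\Delta_n\sqrt n\to\infty$, and minimize
\[
R_n(\alpha)+\frac{\Delta_n^2}{4p}\,\#\{k:a[k]\ne0\}
\]
over $\mc W$. The minimizer selects exactly $S^*$ with probability tending to one, uniformly over
all $\alpha^*\in\mc W$ with $\Delta_k(f^*)\ge\Delta_n$ for $k\in S^*$.
\end{Theorem}

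\begin{proof}
Subtract $R_n(\alpha^*)$ from the criterion and work on $\Omega_n$. The value at $\alpha^*$,
after its non-significant columns are set to zero, is $|S^*|\Delta_n^2/(4p)\le\Delta_n^2/4$. A
network that omits a significant feature has $\|r_\alpha\|\ge\Delta_n$, so by \eqref{eq:risk} its
value is at least $\Delta_n^2/2-C/n$. A network that uses a strict superset of $S^*$ has value at
least $(|S^*|+1)\Delta_n^2/(4p)-C/n$. Neither is a minimizer for large $n$.
\end{proof}

\section*{Discussions and future work}

For a fixed irreducible network, the Adaptive Group Lasso eventually selects the right features
without any irrepresentable condition. We have shown that the sample size at which this happens
is not governed by the parametric rate. With the best possible tuning, its worst-case exponent
over $\mc F_K(\Delta)$ lies between $H+1$ and $2H+2$. With a prescribed first step, there is no
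uniform sample size. The cause is that the norm of a column of input weights ignores how much
the receiving units contribute to the output.

Several questions remain open. We have not determined the exact exponent, and the upper bound
uses a value of $\lambda$ that depends on the true output weights. Our constants depend on $H$,
so the results do not describe widths that grow with $n$. The proofs also use Gaussian
conditioning and a weight constraint expressed through the variances of the units. It would be
useful to treat other designs, coordinatewise constraints and deeper networks.

\begin{thebibliography}{99}

\bibitem[Dinh and Ho(2020a)]{dinhhoa}
Dinh, V. and L.~S.~T. Ho (2020a). Consistent feature selection for neural networks via Adaptive
Group Lasso. arXiv:2006.00334.

\bibitem[Dinh and Ho(2020b)]{dinhhob}
Dinh, V. and L.~S.~T. Ho (2020b). Consistent feature selection for analytic deep neural networks.
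\emph{Advances in Neural Information Processing Systems} 33. arXiv:2010.08097.

\bibitem[Fefferman(1994)]{fefferman}
Fefferman, C. (1994). Reconstructing a neural net from its output. \emph{Revista Matem\'atica
Iberoamericana} 10, 507--555.

\bibitem[Feng and Simon(2017)]{fengsimon}
Feng, J. and N. Simon (2017). Sparse-input neural networks for high-dimensional nonparametric
regression and classification. arXiv:1711.07592.

\bibitem[Fukumizu(1996)]{fukumizu}
Fukumizu, K. (1996). A regularity condition of the information matrix of a multilayer perceptron
network. \emph{Neural Networks} 9, 871--879.

\bibitem[Heinrich and Kahn(2018)]{heinrichkahn}
Heinrich, P. and J. Kahn (2018). Strong identifiability and optimal minimax rates for finite
mixture estimation. \emph{Annals of Statistics} 46, 2844--2870.

\bibitem[Li et~al.(2023)]{liwangding}
Li, G., G. Wang, and J. Ding (2023). Provable identifiability of two-layer ReLU neural networks
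via LASSO regularization. arXiv:2305.04267.

\bibitem[Li and Duan(1989)]{liduan}
Li, K.-C. and N. Duan (1989). Regression analysis under link violation. \emph{Annals of
Statistics} 17, 1009--1052.

\bibitem[Luo and Halabi(2023)]{luohalabi}
Luo, B. and S. Halabi (2023). Sparse-input neural network using group concave regularization.
arXiv:2307.00344 (revised 2025).

\bibitem[Nazarov(1993)]{nazarov}
Nazarov, F.~L. (1993). Local estimates for exponential polynomials and their applications to
inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5(4), 3--66.

\bibitem[P\"otscher and Schneider(2009)]{potscher}
P\"otscher, B.~M. and U. Schneider (2009). On the distribution of the adaptive LASSO estimator.
\emph{Journal of Statistical Planning and Inference} 139, 2775--2790.

\bibitem[Scardapane et~al.(2017)]{scardapane}
Scardapane, S., D. Comminiello, A. Hussain, and A. Uncini (2017). Group sparse regularization for
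deep neural networks. \emph{Neurocomputing} 241, 81--89.

\bibitem[Sussmann(1992)]{sussmann}
Sussmann, H.~J. (1992). Uniqueness of the weights for minimal feedforward nets with a given
input-output map. \emph{Neural Networks} 5, 589--593.

\bibitem[van de Geer et~al.(2011)]{vdg}
van de Geer, S., P. B\"uhlmann, and S. Zhou (2011). The adaptive and the thresholded Lasso for
potentially misspecified models (and a lower bound for the Lasso). \emph{Electronic Journal of
Statistics} 5, 688--749.

\bibitem[Wainwright(2009)]{wainwright}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using
$\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information
Theory} 55, 2183--2202.

\bibitem[Zhao and Yu(2006)]{zhaoyu}
Zhao, P. and B. Yu (2006). On model selection consistency of Lasso. \emph{Journal of Machine
Learning Research} 7, 2541--2563.

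\bibitem[Zou(2006)]{zou}
Zou, H. (2006). The adaptive lasso and its oracle properties. \emph{Journal of the American
Statistical Association} 101, 1418--1429.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Lemma \ref{lem:norm}}

Let $g$ be a network with $N\le2H$ units, and put
\[
Q(x)=\prod_{h=1}^N\frac{\cosh(a_h\cdot x+b_h)}{\cosh b_h},\qquad P=gQ .
\]
The function $P$ is a linear combination of the $2^N$ exponentials $\exp(\sum_h\pm a_h\cdot x)$.
In each variable it therefore solves a monic linear differential equation of order $2^N$, with
constant coefficients in a fixed compact set.

Any complex solution $F$ of such an equation satisfies
$|F(\tau)|\le Ce^{C|\tau|}\|F\|_{L^2[0,1]}$ for $\tau\in\mathbb C$. Indeed, the matrix exponential
bounds $|F(\tau)|$ by $e^{C|\tau|}$ times the norm of the initial data. The norm
$\|F\|_{L^2[0,1]}$ is continuous and positive on the compact set of pairs of coefficients and
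unit initial data, so it is bounded below there. Apply this inequality to one variable at a
time. Since the density of $X$ is bounded below on $[0,1]^p$, and $Q$ is bounded there,
\begin{equation}\label{eq:P}
|P(x)|\le Ce^{C|x|}\|P\|_{L^2([0,1]^p)}\le Ce^{C|x|}\|g\|,\qquad x\in\mathbb C^p .
\end{equation}
For real $u,v,b$ we have $|\cosh(u+b+iv)|\ge e^{-|u|}\cosh(b)\,|\cos v|$. Hence
$|Q(x)|\ge ce^{-C|x|}$ on a fixed strip $|\operatorname{Im}x|\le c$, and
$|g(x)|\le Ce^{C|x|}\|g\|$ there. Cauchy's estimates give the lemma for networks. A directional
derivative of $f_\alpha$ is a limit of difference quotients, uniformly with all derivatives, and
these quotients are networks with $2H$ units. \qed

\subsection{Lemma \ref{lem:match}}

We begin with a version of the classical argument by poles.

\begin{Lemma}\label{lem:poles}
Let $(\theta^1,\dots,\theta^J)$ be nondegenerate, and let $p_{jk}$ be finitely many polynomials.
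If $\sum_{j,k}p_{jk}\,\sigma^{(k)}(\theta^j)$ agrees with an entire function on a nonempty open
subset of $\R^p$, then every $p_{jk}$ vanishes.
\end{Lemma}

\begin{proof}
Suppose not, and discard each $j$ for which all $p_{jk}$ vanish. Restrict to a generic real line
through the open set. The nonzero polynomials stay nonzero, and the $\theta^j$ become functions
$u_j\tau+v_j$ that are non-constant and distinct up to sign. After changing signs and labels, we
may assume that $u_1\ge u_j>0$ for all $j$.

For an odd prime $\ell$, the point $\tau_\ell=(-v_1+i\pi\ell/2)/u_1$ is a pole of order $k+1$ of
$\sigma^{(k)}(u_1\tau+v_1)$. If it is also a pole of a term with $j\ne1$, then $v_j/u_j=v_1/u_1$
and $\ell u_j/u_1$ is an integer. The first condition forces $u_j<u_1$, and the second can then
hold for at most one prime. Let $k$ be the largest index with $p_{1k}\ne0$. For a large prime
$\ell$ we have $p_{1k}(\tau_\ell)\ne0$, so the sum has a pole at $\tau_\ell$. This is a
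contradiction.
\end{proof}

\paragraph{Part (i).} Let $g=f_\alpha-f^\circ$, a network with at most $2H$ convergent units. Let
$g_0$ consist of its constant term and of all units whose input weights tend to zero or whose
bias diverges. Group the remaining units by their limits up to sign, and flip signs so that each
group has a single limit. This gives $g=g_0+g_1+\dots+g_I$. It suffices to show that
$B=\max_i\|g_i\|$ is $O(\|g\|)$.

Suppose instead that $\|g\|/B\to0$ along a subsequence. By the bound on a strip proved above, we
may assume that each $g_i/B$ converges, locally uniformly and in $L^2$, to a real analytic
function $G_i$. Then $\sum_iG_i=0$ and $\max_i\|G_i\|=1$.

The function $G_0$ is entire. To see this, write $g_0/B=P/Q$ as above. By \eqref{eq:P}, the
functions $P$ have an entire subsequential limit. Each factor of $Q$ equals
$\cosh(a_h\cdot x)+\tanh(b_h)\sinh(a_h\cdot x)$, and so tends to $1$ or to an exponential. The
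limit of $Q$ therefore has no zeros.

Now fix $i\ge1$. Suppose that $g_i$ has $N$ units, with common limit $\theta$, and put
$d_h=\theta_h-\theta$. For $x\in[0,1]^p$, let $\sum_{k<N}\chi_k(x)\tau^k$ be the Hermite
interpolant of $\tau\mapsto\sigma(\theta(x)+\tau)$ at the nodes $d_h(x)$, counted with
multiplicity. The nodes tend to zero uniformly, so $\chi_k\to\sigma^{(k)}(\theta)/k!$ uniformly.
Moreover,
\[
g_i=\sum_{k<N}\chi_k\,m_k,\qquad m_k=\sum_hw_hd_h^{\,k},
\]
where $m_k$ is a polynomial of degree at most $k$. Let $B'=\max_k\|m_k\|$. If $B'=0$ infinitely
often, then $G_i=0$. Otherwise, along a subsequence, $g_i/B'$ converges uniformly on the cube to
$\sum_kp_k\sigma^{(k)}(\theta)$, with polynomials $p_k$ that are not all zero. This limit is
nonzero by Lemma~\ref{lem:poles}. Hence $B'=O(B)$, and $G_i$ is a multiple of this limit.

Lemma~\ref{lem:poles}, applied to $\sum_{i\ge1}G_i=-G_0$, now shows that every $G_i$ vanishes.
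This contradiction proves (i).

\paragraph{Parts (ii) and (iii).} Suppose that $\theta_j\to\theta^j$ for all $j$ in an index set
$I$. Consider
\[
g=b+\sum_{j\in I}\big[w_j\sigma(\theta_j)-\eta_j\sigma(\theta_j^\circ)\big],\qquad
B=|b|+\sum_{j\in I}\big(|w_j-\eta_j|+|w_j|\,|\theta_j-\theta_j^\circ|\big).
\]
Taylor's formula gives, in $L^2$,
\[
g=b+\sum_{j\in I}\big[(w_j-\eta_j)\sigma(\theta^j)
+w_j\sigma'(\theta^j)(\theta_j-\theta_j^\circ)\big]+o(B).
\]
By Lemma~\ref{lem:poles}, the functions $1$, $\sigma(\theta^j)$, $\sigma'(\theta^j)$ and
$x_k\sigma'(\theta^j)$ are linearly independent. Hence $B\lesssim\|g\|$.

For (ii), take $I=\{j\}$ and $b=0$. Part (i) gives $B=O(d)$, which implies both claims. For
(iii), the $H$ clusters are nonempty and disjoint, so each is a single unit. Take
$I=\{1,\dots,H\}$ and $b=b_0-b^\circ$. \qed

\subsection{Lemma \ref{lem:dev}}

Let $\mc H$ be the weighted Sobolev space with norm
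\[
\|g\|_{\mc H}^2=\sum_{|\mathbf k|\le p}\int_{\R^p}
|\partial^{\mathbf k}g(x)|^2\,e^{-(4C_0+3)|x|}\,dx .
\]
Then $\|g\|_{\mc H}\lesssim\|g\|_*$. Sobolev's inequality on the unit ball around $x$ gives
$|g(x)|\le Ce^{C|x|}\|g\|_{\mc H}$. Hence $g(x)=\langle g,k_x\rangle_{\mc H}$ for some
$k_x\in\mc H$ with $\|k_x\|_{\mc H}\le Ce^{C|x|}$.

The random elements $k_X-\E k_X$ and $\varepsilon k_X$ of $\mc H$ are centered and have finite
second moments. Their sample averages therefore have expected squared norm $O(1/n)$. By Markov's
inequality, both averages have norm at most $cM/\sqrt n$ on an event $\Omega_n$ of probability at
least $1-C/M^2$. For small enough $c$, the Cauchy--Schwarz inequality gives the stated bound on
this event. \qed

\end{document}
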